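# Optimizing symmetric subadditive stochastic valuation functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to choose a set of items that maximizes the expectation of a monotone, symmetric, subadditive function of their independent random values. The function is given by a value oracle, and the $n$ item distributions have finite supports. We give a deterministic polynomial-time $(3+\epsilon)$-approximation under a cardinality or matroid constraint, with no assumption of submodularity, convexity or homogeneity. For fractionally subadditive functions the ratio is $2+\epsilon$. This is optimal, since any constant ratio below 2 requires $n^{\Omega(\log n)}$ queries. In quasi-polynomial time the two ratios improve to $2+\epsilon$ and $1+\epsilon$, and for subadditive functions a constant ratio below 2 requires $2^{n^{\Omega(1)}}$ queries. We also obtain a randomized polynomial-time $(6+\epsilon)$-approximation for welfare maximization with any number of such valuations. The main tool is a covering theorem, proved using maximal lotteries, which replaces the rounding of item values by an argument that uses only their order.

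## 1 Introduction

A platform that assembles a team, a slate of recommendations or a list of bidders must commit to it before the values of its members are known. A standard model gives each item $i\in\Omega=\{1,\dots,n\}$ an independent random value $X_i\ge 0$, and gives a set $S$ the value

$$u(S)=\mathbb E[f(X_S)]. \tag{1}$$

Here $X_S$ agrees with $X$ on $S$ and is zero elsewhere. *Best set selection* asks for a set of at most $k$ items that maximizes $u$. *Welfare maximization* asks for disjoint sets, one per project, of largest total value.

Vojnović and Wang (2022) approach these problems through sketches. For $f$ monotone, subadditive or submodular, and weakly homogeneous, they replace each distribution by one with $O(k\log k)$ atoms while preserving $u$ within a constant factor. This leaves the optimization of subadditive valuations open. Evaluating the sketch takes time exponential in $k$, and the greedy algorithms that use it need submodularity for their guarantees.

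Some further assumption is necessary. Even with deterministic item values, polynomially many value queries cannot achieve ratio $n^{1/2-\epsilon}$ for general subadditive functions (Mirrokni et al., 2008; Singer, 2010). We assume that $f$ is *symmetric*: output depends on the realized values and not on who delivered them. This is usual in work on team performance, and it holds for all the functions tabulated by Vojnović and Wang. Symmetry alone is not enough either. The expected second-largest value is hard to approximate within any constant under standard hypotheses (Mehta et al., 2020).

We show that symmetry and subadditivity together suffice. The resulting class contains all monotone symmetric norms, all monotone symmetric submodular functions, and all maxima of such functions. For example, suppose that a team may carry out any one of several plans, each plan has roles with minimum skill requirements, and output is the number of roles filled. This valuation is in the class, although in general it is not submodular, convex or weakly homogeneous.

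The difficulty is as follows. The value of a large set is governed by a *profile* of $O(\log k)$ thresholds, above which the set is expected to have geometrically increasing numbers of values. Given the profile of an optimal set, a linear program finds a comparable set. Under homogeneity the thresholds can be rounded, and only polynomially many profiles remain. Without it, any change to a threshold may matter, and there are quasi-polynomially many profiles.

### 1.1 Summary of contributions

The table gives our results for monotone symmetric functions and explicitly listed finite distributions. XOS means fractionally subadditive, and $\epsilon>0$ is fixed.

| | Subadditive | XOS |
|---|---|---|
| Best set, polynomial time | $3+\epsilon$ | $2+\epsilon$ |
| Best set, quasi-polynomial time | $2+\epsilon$ | $1+\epsilon$ |
| Queries needed for ratio $2-\epsilon$ | $2^{n^{\Omega(1)}}$ | $n^{\Omega(\log n)}$ |
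| Welfare, randomized polynomial time | $6+\epsilon$ | $2e/(e-1)+\epsilon$ |

Thus 2 is the exact threshold for best set selection with XOS functions in polynomial time, and with subadditive functions in quasi-polynomial time. For subadditive functions in polynomial time, we leave a gap between 2 and 3. The exponents in our running times are large, and we make no claim of practical efficiency.

The new ingredient is Theorem 3.1. It shows that $2^{O(L/\epsilon^2)}$ fractional sets match every attainable profile of $L$ thresholds, with no loss in the thresholds and a loss of $2+O(\epsilon)$ in the counts. The bound does not depend on the number of items or of possible values.

The candidate sets produced by our algorithm depend on $f$ only through its values on single items. If a larger constant is allowed, a list of $k^{O(1)}$ sets computed without any access to $f$, together with one further set, is enough (Corollary 3.7).

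### 1.2 Related work

Kleinberg and Raghu (2018) and Sekar et al. (2021) obtained constant ratios from individual test scores for subclasses of symmetric submodular functions. Approximation schemes are known for the expected maximum (Chen et al., 2016; Mehta et al., 2020; Segev and Singla, 2021) and for sums of top order statistics (Gravin et al., 2024; Liu, 2026). With *demand* queries to $u$, ratio 2 is achievable for general subadditive functions, both for selection (Badanidiyuru et al., 2012) and for welfare (Feige, 2009). We know of no earlier polynomial-time constant ratio for our class from value queries.

Several steps of our algorithm are standard. Chakrabarty and Swamy (2019) and Ibrahimpur and Swamy (2020) minimize symmetric norms by guessing thresholds, and the latter use expected counts and iterated rounding as we do. Their enumeration is polynomial because norms are homogeneous. We treat rare large values additively, as do Mehta et al. (2020) and Vojnović and Wang (2022). We use the Poisson approximation of Le Cam (1960) in the manner of Gravin et al. (2024) and Liu (2026).

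Short lists of solutions that serve many objectives are known as approximate Pareto sets (Papadimitriou and Yannakakis, 2000) or portfolios (Gupta et al., 2025). Closest to Theorem 3.1 are the dominating sets for majority tournaments of Alon et al. (2006), and the result of Bazgan et al. (2024) that a small Pareto set can be exact in half of the objectives. Subadditive functions require us to serve *every* threshold, using a list whose size is only exponential in $L$. Our proof combines maximal lotteries (Fishburn, 1984), reweighting as in boosting (Freund and Schapire, 1997), and a barrier potential of the kind used by Batson et al. (2012).

### 1.3 Organization of the paper

Section 2 sets up the problem. Section 3 presents the covering theorem and the selection algorithm. Section 4 treats welfare maximization, Section 5 gives lower bounds, and Section 6 concludes. Proofs are in the Appendix.

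## 2 Problem formulation

Each distribution is a finite list of rational values and probabilities. A set is *feasible* if it is independent in a given matroid of rank $k$ and satisfies a budget $\pi(S)=\sum_{i\in S}\pi_i\le b$, where $\pi_i,b\ge0$. The budget is included for use in Section 4. The matroid is given by an independence oracle. We write $I$ for the input length, and assume that the value oracle for $f$ returns rationals of polynomial length.

Let OPT be the largest value of a feasible set. An algorithm has *ratio* $\alpha$ if its output $S$ is feasible and satisfies $\mathrm{OPT}\le\alpha\,\mathbb E[u(S)]$ on every instance.

**Function classes and their properties.** We call $f:\mathbb R_+^n\to\mathbb R_+$ *admissible* if it is monotone, is invariant under permutations of coordinates, has $f(0)=0$, and the set function $S\mapsto f(x_S)$ is subadditive for every $x$. For monotone $f$, the last condition follows from submodularity, and also from the inequality $f(x+y)\le f(x)+f(y)$. We call $f$ *XOS* if each set function $S\mapsto f(x_S)$ is a maximum of nonnegative additive functions. Write $h(s)=f(s,0,\dots,0)$.

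Throughout Sections 2–4, $\epsilon\le1/100$ and $1/\epsilon$ is an integer. Split the outcomes of each item into *atoms* of probability at most $\epsilon$. Number the atoms of all items $1,\dots,M$ so that their values satisfy $\xi_1\ge\dots\ge\xi_M$. Let $p_i(t)$ be the probability that the atom drawn by item $i$ has index at most $t$, and put

$$N_x(t)=\sum_i x_i\,p_i(t)\qquad\text{for } x\in[0,1]^n .$$

We identify sets with their indicator vectors.

A *count function* is a nondecreasing map $c:[M]\to\mathbb Z_+$. It represents the multiset that has $c(t)$ atoms of index at most $t$. Let $f(c)$ be the value of $f$ at the $n$ largest values in this multiset, padded with zeros if necessary. Let $C_S$ be the count function of the atoms drawn by $S$. Then $u(S)=\mathbb E f(C_S)$ and $\mathbb E C_S=N_S$.

For $r\ge1$, put $\rho(r)=r$ if $f$ is XOS, and $\rho(r)=\lceil r\rceil$ otherwise.

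**Lemma 2.1.** *Let $f$ be admissible and let $c,c'$ be count functions.*

1. *If $c\le c'$, then $f(c)\le f(c')$.*
2. *$f(c+c')\le f(c)+f(c')$.*
3. *If $c\le rc'$ with $r\ge 1$, then $f(c)\le\rho(r)f(c')$.*

The proof is in Appendix A.1.

## 3 Algorithm and approximation guarantees

### 3.1 A covering theorem

Let $K$ be a polytope. For each $\ell\in[L]$, let $a_{\ell,1},\dots,a_{\ell,M}$ be linear forms with $0\le a_{\ell,1}\le\dots\le a_{\ell,M}$ on $K$. A point $y\in K$ *$\theta$-attains* a profile $z\in[M]^L$ if

$$a_{\ell,z_\ell}(y)\ge\theta\qquad\text{for every }\ell\in[L].$$

Let $\mathcal Z$ be the set of profiles that are $1$-attained by some point of $K$. For statements about running time, the forms are rational and $K$ is defined by inequalities of polynomial length that can be separated in polynomial time.

**Theorem 3.1.** *There is a set $Y\subseteq K$ with $|Y|\le 36^{L/\epsilon^2}$ such that every $z\in\mathcal Z$ is $(1/2-8\epsilon)$-attained by a point of $Y$. It can be computed deterministically in time $2^{O(L/\epsilon^2)}$ times a polynomial in the input length.*

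The constant $1/2$ is best possible, already for $L=2$. Let $K$ be the simplex on $[M]$, and let $a_{1,t}$ and $a_{2,t}$ be the sums of the first $t$ and the last $t$ coordinates. Every profile $(t,M+1-t)$ lies in $\mathcal Z$. A point that $(1/2+\eta)$-attains it has $y_t\ge2\eta$, so at least $2\eta M$ points are needed.

The proof has two steps. Write $s_{\ell,t}(y)=\min\{1,a_{\ell,t}(y)\}$. In the first step, the indices $\ell$ act as weighted voters who rank the profiles. A maximal lottery gives one point that does well against every profile on average over the voters.

**Lemma 3.2.** *Suppose that $\mathcal Z\neq\emptyset$. For every rational probability vector $w$ on $[L]$, there is $y(w)\in K$ with*

$$\sum_\ell w_\ell\, s_{\ell,z_\ell}(y(w))\ge \tfrac12-\epsilon\qquad\text{for all }z\in\mathcal Z .$$

*It can be computed deterministically in time $(1+1/\epsilon)^L$ times a polynomial.*

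In the second step we fix $z$ and average points $y(w)$ over many rounds, shifting weight to the voters that have been served least. The size of $Y$ is determined by how much this process must learn about $z$. We inspect a voter often only when it is close to falling behind, and a barrier potential shows that $O(L/\epsilon^2)$ bits suffice in total. The proofs are in Appendices A.2 and A.3.

### 3.2 Algorithm

Set

$$B=\epsilon^{-5},\qquad \delta=\epsilon^{10},\qquad n_\ell=B(1+\epsilon)^{\ell-1}.$$

If $n_L\le|S|<n_{L+1}$, the *profile of $S$* is $z_\ell=\min\{t:N_S(t)\ge n_\ell\}$ for $\ell\in[L]$. The profile describes the counts that are concentrated. The largest few values of $S$ are not concentrated, and we describe them separately.

A *template* $\sigma$ consists of the following.

- An integer $L\ge1$ with $n_L\le k$.
- Indices $t_0\le t_1$ in $[M]$. Atoms up to $t_0$ form the *upper end*, and atoms in $(t_0,t_1]$ form the *middle part*.
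- A set $G$ of at most $2B/\delta$ items.
- A number $T=j\epsilon\tau_i$, for some item $i$ and integer $0\le j\le k/\epsilon$. Here $\tau_i=\mathbb E[h(X_i)\mathbf 1\{i\text{ draws an upper-end atom}\}]$.
- A nondecreasing function $\Lambda:[M]\to\epsilon^2\mathbb Z\cap[0,B+1]$ that is zero up to $t_0$ and constant from $t_1$ on.

Let $\bar C_S$ count only the middle-part atoms drawn by $S$, and let $\bar p_i=\mathbb E\bar C_{\{i\}}$. Call item $i$ *light* if $p_i(t_1)\le\delta$ and $\tau_i\le\delta T$.

The polytope $K_\sigma$ consists of the points $x$ of the matroid polytope that equal 1 on $G$, vanish on all other items that are not light, and satisfy

$$\pi\cdot x\le b,\quad \epsilon\le N_x(t_0)\le2\epsilon,\quad N_x(t_1)\le B+1,\quad \tau\cdot x\ge T,\quad \sum_{i\notin G}x_i\bar p_i\ge\Lambda. \tag{2}$$

We use the forms $a_{\ell,t}(x)=N_x(t)/n_\ell$, and write $\mathcal Z_\sigma$ for the resulting set of profiles.

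Fix $\theta\in[1/3,1]$. For a point $y$ and $\ell\in[L]$, let $e_\ell=\min\{t:N_y(t)\ge\theta n_\ell\}$ whenever this exists. Define the count function

$$D_y(t)=\max\{\lceil(1-2\epsilon)\theta n_\ell\rceil: e_\ell\le t\},$$

with an empty maximum equal to zero. Let $\Pi$ be an independent Poisson process of unit rate, and let $\Pi_\Lambda(t)=\Pi(\Lambda(t))$. Our estimate of the value of $y$ is

$$V(\sigma,y)=T+\Phi,\qquad \Phi=\mathbb E f\big((\bar C_G+\Pi_\Lambda)\vee D_y\big), \tag{3}$$

where $\vee$ is the pointwise maximum. We round $y$ using the following lemma, proved in Appendix A.4.

**Lemma 3.3.** *Given a point $y$ of a matroid polytope and nonnegative vectors $g^1,\dots,g^r$, one can compute in polynomial time an independent set $S$ that agrees with $y$ on its integral coordinates and satisfies $g^1(S)\le g^1\cdot y$ and*

$$|g^j(S)-g^j\cdot y|\le 2j\max\{g^j_i:0<y_i<1\}\qquad\text{for all }j.$$

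In position $2\ell$ we place the form $N_x(e_\ell)$. In the odd positions we place the first four forms in (2), beginning with $\pi$, and then the form $\sum_{i\notin G}x_i\bar p_i(t)$ for each jump $t$ of $\Lambda$. Unused positions hold zero. Call the resulting set $S(\sigma,y)$.

**Algorithm 1.** The parameter $\theta$ is either $1/2-8\epsilon$ or $1$.

1. For every feasible set $S$ with $|S|<B$, record the pair $(S,u(S))$.
2. For every template $\sigma$, compute a set $Y_\sigma\subseteq K_\sigma$ that $\theta$-attains all of $\mathcal Z_\sigma$. If $\theta<1$, use Theorem 3.1. If $\theta=1$, solve one linear program for each $z\in[M]^L$.
3. For every $\sigma$ and $y\in Y_\sigma$, compute $\tilde V$ with $(1-\epsilon)V(\sigma,y)\le\tilde V\le V(\sigma,y)$. Record the pair $(S(\sigma,y),(1-8\epsilon)\tilde V)$.
4. Return the recorded pair with the largest second entry.

### 3.3 Approximation guarantees

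**Theorem 3.4.** *Let $f$ be admissible and let $\epsilon$ be fixed. Algorithm 1 is deterministic, and returns a feasible set $S$ and a number $v$ with*

$$v\le u(S)\qquad\text{and}\qquad \mathrm{OPT}\le(\alpha+O(\epsilon))\,v .$$

1. *For $\theta=1/2-8\epsilon$, it runs in time polynomial in $I$. Here $\alpha=3$, and $\alpha=2$ if $f$ is XOS.*
2. *For $\theta=1$, it runs in time $I^{O_\epsilon(1+\log k)}$. Here $\alpha=2$, and $\alpha=1$ if $f$ is XOS.*

*The family of recorded sets depends on $f$ only through $h$.*

The theorem rests on two comparisons, proved in Appendix A.5. The first holds for every template, so a wrong guess cannot mislead the algorithm.

**Lemma 3.5.** *For every $\sigma$ and $y\in K_\sigma$, the set $S(\sigma,y)$ is feasible and has value at least $(1-8\epsilon)V(\sigma,y)$.*

**Lemma 3.6.** *Let $r=(1+2\epsilon)/((1-2\epsilon)\theta)$. For every feasible $S^*$ with $|S^*|\ge B$, there is a template $\sigma$ such that the profile of $S^*$ lies in $\mathcal Z_\sigma$, and every $y\in K_\sigma$ that $\theta$-attains it satisfies*

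$$u(S^*)\le(1+4\epsilon)(\rho(r)+\epsilon)\,V(\sigma,y).$$

Templates are needed only to obtain the stated constants. Without them we get a summary whose size does not depend on $n$.

**Corollary 3.7.** *There is an absolute constant $C$ with the following property. Given finite distributions and a matroid of rank $k$, with no budget, one can compute in polynomial time a list of at most $(2k)^{C}$ independent sets without access to $f$. For every admissible $f$, either some listed set is a $C$-approximation, or every independent set that maximizes $\mathbb E\max_{i\in S}h(X_i)$ is one.*

The proof is in Appendix A.6.

## 4 Using the algorithm for welfare maximization

There are now $m$ projects. Project $j$ has its own admissible function $f_j$, its own finite distributions of independent item values, and its own matroid, for example a capacity $k_j$. Its valuation $u_j$ is given by (1). We seek disjoint sets $S_j$, each independent in its matroid, that maximize $\sum_ju_j(S_j)$.

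**Theorem 4.1.** *For fixed $\epsilon$, a randomized algorithm using value queries to the $f_j$ achieves ratio $6+O(\epsilon)$ in expected polynomial time. If every $f_j$ is XOS, the ratio is $2e/(e-1)+O(\epsilon)$.*

Theorem 3.4, with its budget constraint, takes the place of a demand oracle for the configuration linear program. We then apply the rounding methods of Feige (2009) and Feige and Vondrák (2010). The proof is in Appendix A.7.

## 5 Lower bounds

The following bounds hold for best set selection under a cardinality constraint, for infinitely many $n$. They apply to randomized adaptive algorithms that know the distributions, have unlimited computation, and may query $f$ anywhere. The instances have length polynomial in $n$, and their functions satisfy $f(x+y)\le f(x)+f(y)$ for all $x,y$.

**Theorem 5.1.** *For fixed $\epsilon\in(0,1)$, ratio $2-\epsilon$ for admissible XOS functions requires $n^{\Omega_\epsilon(\log n)}$ queries, even if each item takes at most three values.*

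**Theorem 5.2.** *For fixed $\epsilon\in(0,1)$, ratio $2-\epsilon$ for admissible functions requires $2^{\Omega(n^{1/9})}$ queries, even if each item takes two values.*

Together with Theorem 3.4, the first bound shows that, for admissible XOS functions and inputs of polynomial length, every constant ratio strictly between 1 and 2 has query complexity $n^{\Theta(\log n)}$. Its construction repeats the example after Theorem 3.1 on $\Theta(\log n)$ scales. The proofs are in Appendix A.8.

## 6 Conclusion

For monotone symmetric valuations of independent items with finite supports, subadditivity is enough for constant-factor selection and welfare maximization in polynomial time. Homogeneity is not needed, because rounding values can be replaced by mixing sets, at a cost of a factor close to two in the counts.

The main question left open is whether ratio $2+\epsilon$ is achievable in polynomial time for all admissible functions. Our factor 3 comes from rounding the count loss $2+O(\epsilon)$ up to an integer in Lemma 2.1. We also do not know the best constants for welfare.

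## A Proofs

### A.1 Proof of Lemma 2.1

If $c\le c'$, the $j$-th largest value of $c'$ is at least that of $c$ for every $j$. This gives part 1. For part 2, split the $n$ largest values of $c+c'$ according to their origin, and use subadditivity and part 1. Parts 1 and 2 give part 3 with the factor $\lceil r\rceil$.

Suppose now that $f$ is XOS. We may replace $c$ by $\min\{c,n\}$. List its atoms by increasing index and draw $U$ uniformly from $[0,1)$. Keep the $j$-th atom if $\lfloor j/r+U\rfloor>\lfloor (j-1)/r+U\rfloor$. Each atom is kept with probability $1/r$, so the kept multiset has expected value at least $f(c)/r$. Its count function is $\lfloor c/r+U\rfloor\le\lceil c/r\rceil\le c'$. Part 1 completes the proof. ∎

### A.2 Proof of Lemma 3.2

**Existence.** Consider the zero-sum game on $\mathcal Z$ with payoff

$$A(z',z)=\sum_\ell w_\ell\mathbf 1\{z'_\ell\le z_\ell\}.$$

Since $A(z',z)+A(z,z')\ge1$, copying the opponent's mixed strategy earns at least $1/2$. By the minimax theorem, there is a distribution $\mu$ with $\mathbb E_{z'\sim\mu}A(z',z)\ge1/2$ for all $z\in\mathcal Z$.

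For each $z'$, choose a point $x(z')\in K$ that $1$-attains it, and put $y=\mathbb E_\mu x(z')$. The forms are nonnegative and increase with $t$, so $s_{\ell,t}(y)\ge\mu(z'_\ell\le t)$. Hence

$$Q=\Big\{y\in K:\ \sum_\ell w_\ell s_{\ell,z_\ell}(y)\ge\tfrac12\text{ for all }z\in\mathcal Z\Big\}$$

is nonempty. Expanding the minima shows that $Q$ is a polytope defined by inequalities of polynomial length.

**Computation.** Given $y\in K$, form a grid as follows. For each $\ell$ and each $j\in\{0,\dots,1/\epsilon\}$, take the largest $t$ with $s_{\ell,t}(y)\le j\epsilon$, if there is one. This gives at most $(1+1/\epsilon)^L$ grid profiles. Test each for membership in $\mathcal Z$ by linear programming.

If a grid profile in $\mathcal Z$ has weighted score below $1/2$, it gives a defining inequality of $Q$ that $y$ violates. Otherwise accept $y$. Any $z\in\mathcal Z$ can be increased to a grid profile while raising each $s_{\ell,z_\ell}(y)$ by at most $\epsilon$, and the increased profile stays in $\mathcal Z$. So an accepted point satisfies the lemma.

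Given a separation oracle, the ellipsoid method finds a point of a nonempty polytope defined by inequalities of polynomial length in polynomially many steps (Grötschel et al., 1988). Run it on $Q$, separating first from $K$ and then by the procedure above. Stop if a point is accepted. Until then all answers are valid for $Q$, so we obtain either an accepted point or a point of $Q$. ∎

### A.3 Proof of Theorem 3.1

If $\mathcal Z$ is empty, take $Y=\emptyset$. Otherwise fix $z\in\mathcal Z$. We describe a process that depends on $z$, and then count its possible outputs.

**The process.** There are $R=L/\epsilon^2$ rounds. Each $\ell$ has a slack $\Delta_\ell$, initially $L/\epsilon$, and an estimate $\hat\Delta_\ell$. To *inspect* $\ell$ is to set $\hat\Delta_\ell$ to the largest integer power of $1+\epsilon$ not exceeding $\Delta_\ell$, and to schedule its next inspection $\lceil\epsilon\hat\Delta_\ell\rceil$ rounds later. Every $\ell$ is inspected at the start of the first round.

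In each round, perform the inspections that are due, in order of $\ell$. Take $w_\ell$ proportional to $\hat\Delta_\ell^{-2}$, and play the point $y(w)$ of Lemma 3.2. Then add

$$d_\ell=s_{\ell,z_\ell}(y(w))-(\tfrac12-7\epsilon)$$

to $\Delta_\ell$. Note that $|d_\ell|\le1$. The output is the average $\bar y$ of the points played.

**The potential.** We claim that all slacks stay positive and that

$$\Psi=\sum_\ell 1/\Delta_\ell\le\epsilon .$$

This holds initially. Suppose that it has held up to the current round. Then $\Delta_\ell\ge1/\epsilon$ at the latest inspection of $\ell$, so $\epsilon\hat\Delta_\ell\ge1/2$ and $\lceil\epsilon\hat\Delta_\ell\rceil\le2\epsilon\hat\Delta_\ell$. From that inspection until the next one, we therefore have

$$(1-2\epsilon)\hat\Delta_\ell\le\Delta_\ell\le(1+3\epsilon)\hat\Delta_\ell . \tag{4}$$

In particular, (4) holds both before and after the current update. The slack stays positive, and

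$$\Big|\frac1{\Delta_\ell(\Delta_\ell+d_\ell)}-\frac1{\hat\Delta_\ell^2}\Big|\le\frac{6\epsilon}{\hat\Delta_\ell^2}.$$

The change in $\Psi$ is thus

$$-\sum_\ell\frac{d_\ell}{\Delta_\ell(\Delta_\ell+d_\ell)}\le\sum_\ell\frac{6\epsilon-d_\ell}{\hat\Delta_\ell^2}\le0,$$

because Lemma 3.2 gives $\sum_\ell w_\ell d_\ell\ge6\epsilon$. This proves the claim.

Since the final slacks are positive, the average of $s_{\ell,z_\ell}$ over the rounds is at least $1/2-7\epsilon-L/(\epsilon R)=1/2-8\epsilon$. By linearity, $a_{\ell,z_\ell}(\bar y)\ge1/2-8\epsilon$ for every $\ell$.

**Counting the outputs.** Sum $1/\Delta_\ell$ over the rounds between two consecutive inspections of $\ell$. By (4), the result is at least $\epsilon/(1+3\epsilon)\ge\epsilon/2$. The sum over all rounds and all $\ell$ is at most $R\epsilon$. Hence there are at most $2R$ inspections after the initial ones.

We have $(1+\epsilon)^{-3}\le1-2\epsilon$ and $1+3\epsilon<(1+\epsilon)^3$. By (4), each such inspection changes the exponent of $\hat\Delta_\ell$ by one of the six integers $-3,\dots,2$. Write these changes in order, and pad them to a word of length $2R$.

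The initial estimates do not depend on $z$. The estimates determine both the points played and which index is inspected next. So the word determines $\bar y$, with no further knowledge of $z$. Run the process for each of the $6^{2R}$ words, discarding any run that needs more letters, and let $Y$ be the set of outputs. Each run makes at most $R$ calls to Lemma 3.2. ∎

### A.4 Proof of Lemma 3.3

A point on a face of dimension $j$ of a matroid polytope has at most $2j$ fractional coordinates (Grandoni et al., 2014).

For $j=r,r-1,\dots,1$, consider the points of the matroid polytope that agree with the current point on its integral coordinates and on $g^1,\dots,g^j$. Move to a vertex of this set. Fixing coordinates at 0 or 1 defines a face, so this vertex lies on a face of the matroid polytope of dimension at most $j$. At the end, round the remaining fractional coordinates down. The result is an independent set.

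The form $g^j$ is preserved through step $j$, after which at most $2j$ coordinates can change. The form $g^1$ changes only in the final rounding, which cannot increase it. ∎

### A.5 Proof of Theorem 3.4

We treat the three ranges of atoms separately. Let $H=h(\xi_{t_0})$, and let $C'_S$ be the count function obtained from $C_S$ by deleting the upper-end atoms.

**Upper end.**

**Lemma A.1.** *For every set $S$, we have $N_S(t_0)H\le\tau(S)$ and*

$$(1-N_S(t_0))\big(\tau(S)+\mathbb Ef(C'_S)\big)\le u(S)\le\tau(S)+\mathbb Ef(C'_S).$$

*Proof.* The first claim holds because $h\ge H$ on the upper end. The upper bound on $u(S)$ is subadditivity.

For the lower bound, the event that $i$ alone draws an upper-end atom contributes at least $(1-N_S(t_0))\tau_i$ to $u(S)$. The event that no item does so has probability at least $1-N_S(t_0)$. Conditioning on it amounts to redrawing each upper-end atom from the item's other atoms, which is at least as good as deleting it. So the conditional value is at least $\mathbb Ef(C'_S)$. These events are disjoint. ∎

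**Middle part.**

**Lemma A.2.** *Let $S\supseteq G$ have $N_S(t_1)\le2B$, and suppose that all items of $S\setminus G$ are light. Put $\lambda=\sum_{i\in S\setminus G}\bar p_i$ and $\Phi_S=\mathbb Ef(\bar C_S\vee D_y)$.*

1. *If $\lambda\ge\Lambda-\epsilon^2$, then $\Phi_S\ge\Phi-2\epsilon^2H$.*
2. *If $\lambda\le\Lambda+\epsilon^2$, then $\Phi_S\le\Phi+2\epsilon^2H$.*

*Proof.* Let $F(c)=\mathbb Ef((\bar C_G+c)\vee D_y)$. By Lemma 2.1, $F$ is monotone, and adding one atom of index above $t_0$ raises it by at most $H$.

For $i\in S\setminus G$, let $p=\bar p_i(t_1)$. Couple a Bernoulli variable and a Poisson variable, both of mean $p$, so that the first is 1 whenever the second is positive. Their expected absolute difference is $2(p-1+e^{-p})\le p^2$. Use them to select initial segments of one sequence of independent atoms of item $i$, each conditioned on the middle part. Summing over items gives

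$$|\Phi_S-\mathbb EF(\Pi_\lambda)|\le2B\delta H\le\epsilon^2H.$$

Next, if $\lambda_1\le\lambda_2+\epsilon^2$ and both vanish up to $t_0$, then

$$\Pi(\lambda_1(t))\le\Pi(\epsilon^2)\mathbf 1\{t>t_0\}+\big[\Pi(\epsilon^2+\lambda_2(t))-\Pi(\epsilon^2)\big].$$

The bracket has the law of $\Pi_{\lambda_2}$. Hence $\mathbb EF(\Pi_{\lambda_1})\le\mathbb EF(\Pi_{\lambda_2})+\epsilon^2H$, and both claims follow. ∎

**Lower end.** We use the bounds $\sum_\ell1/n_\ell\le2\epsilon^4$ and $\ell\le\epsilon^4n_\ell$. Write $D=D_y$, and let $r$ be as in Lemma 3.6.

**Lemma A.3.**

1. *Let $C$ be a random count function such that each $C(t)$ is a sum of independent indicators. Suppose that $\mathbb EC(e_\ell)\ge\theta n_\ell-5\ell$ whenever $e_\ell$ exists. Then $\mathbb Ef(C)\ge(1-\epsilon)\mathbb Ef(C\vee D)$.*
2. *Suppose that $y$ $\theta$-attains the profile $z$ of a set $S$. Let $C$ and $A$ be random count functions with $C\le C_S$, and with $C(t)\le A(t)$ for $t<z_1$. Then $\mathbb Ef(C)\le(\rho(r)+\epsilon)\mathbb Ef(A\vee D)$.*

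*Proof.* In part 1, we have $\mathbb EC(e_\ell)\ge(1-\epsilon)\theta n_\ell$. If $C(e_\ell)\ge(1-\epsilon)\mathbb EC(e_\ell)$ for every such $\ell$, then $C\ge D$. By Chebyshev's inequality, this fails with probability at most $\sum_\ell4/(\epsilon^2n_\ell)\le\epsilon$. The claim follows from

$$f(C\vee D)\le f(C)+f(D)\mathbf 1\{C\not\ge D\}\qquad\text{and}\qquad f(D)\le\mathbb Ef(C\vee D).$$

In part 2, put $z_{L+1}=M+1$. For each $\ell\in[L]$, the count $C_S(z_{\ell+1}-1)$ has mean and variance below $n_{\ell+1}$. Hence

$$W=\max_{\ell\in[L]}\frac{(C_S(z_{\ell+1}-1)-n_{\ell+1})_+}{n_\ell}$$

satisfies $\mathbb EW^2\le\sum_\ell n_{\ell+1}/n_\ell^2\le3\epsilon^4$.

For $z_\ell\le t<z_{\ell+1}$, we have $C(t)\le(1+\epsilon+W)n_\ell$ and $D(t)\ge(1-2\epsilon)\theta n_\ell$. So $C(t)\le r_WD(t)$ for all $t\ge z_1$, where

$$r_W=\frac{1+\epsilon+W}{(1-2\epsilon)\theta}.$$

If $W\le\epsilon$, then $C\le r(A\vee D)$, and Lemma 2.1 gives $f(C)\le\rho(r)f(A\vee D)$. If $W>\epsilon$, then $C\le A+\lceil r_W\rceil D$ and $\lceil r_W\rceil\le5+4W\le6W^2/\epsilon^2$. In both cases,

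$$f(C)\le\rho(r)f(A\vee D)+6\epsilon^{-2}W^2f(D).$$

The last term has expectation at most $18\epsilon^2f(D)\le\epsilon\,\mathbb Ef(A\vee D)$. ∎

**Proof of Lemma 3.5.** Let $S=S(\sigma,y)$. By Lemma 3.3, $S$ is feasible and contains $G$, and its other items are light.

The function $\Lambda$ has at most $(B+1)/\epsilon^2$ jumps, so the odd positions in use are at most $4\epsilon^{-7}$. Fractional coordinates of $y$ belong to light items, and $8\epsilon^{-7}\delta\le\epsilon^2$. Lemma 3.3 and (2) therefore give

$$\epsilon/2\le N_S(t_0)\le3\epsilon,\qquad N_S(t_1)\le2B,\qquad\tau(S)\ge(1-\epsilon^2)T,\qquad\sum_{i\in S\setminus G}\bar p_i\ge\Lambda-\epsilon^2 .$$

The last inequality holds at the jumps of $\Lambda$, and hence everywhere by monotonicity. The even positions give $N_S(e_\ell)\ge\theta n_\ell-4\ell$, so $\mathbb EC'_S(e_\ell)\ge\theta n_\ell-5\ell$.

Since $C'_S\ge\bar C_S$, Lemmas A.3 and A.2 yield

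$$\mathbb Ef(C'_S)\ge(1-\epsilon)\Phi_S\ge(1-\epsilon)\Phi-2\epsilon^2H .$$

Lemma A.1 gives $H\le2\tau(S)/\epsilon$, and then

$$u(S)\ge(1-3\epsilon)\big((1-4\epsilon)\tau(S)+(1-\epsilon)\Phi\big)\ge(1-8\epsilon)V(\sigma,y).\qquad∎$$

**Proof of Lemma 3.6.** Let $z\in[M]^L$ be the profile of $S^*$. Take $t_1=z_1$, and let $t_0$ be the first index with $N_{S^*}(t_0)\ge\epsilon$. Atoms have probability at most $\epsilon$, so $N_{S^*}(t_0)\le2\epsilon$ and $N_{S^*}(t_1)\le B+1$.

Round $\tau(S^*)$ down to a multiple $T$ of $\epsilon\max_{i\in S^*}\tau_i$, taking $T=0$ if this maximum is zero. Then $T\ge(1-\epsilon)\tau(S^*)$. Let $G$ consist of the items of $S^*$ that are not light. There are at most $(B+1)/\delta+2/\delta\le2B/\delta$ of them. Obtain $\Lambda$ by rounding $\sum_{i\in S^*\setminus G}\bar p_i$ down to multiples of $\epsilon^2$.

For this template, $S^*\in K_\sigma$, so $z\in\mathcal Z_\sigma$. Apply Lemma A.1, then Lemma A.3 with $C=C'_{S^*}$ and $A=\bar C_{S^*}$, and then Lemma A.2. This gives

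$$u(S^*)\le\tau(S^*)+(\rho(r)+\epsilon)(\Phi+2\epsilon^2H).$$

The lemma follows from $H\le\tau(S^*)/\epsilon$ and $(1+2\epsilon)\tau(S^*)\le(1+4\epsilon)T$. ∎

**Completing the proof.** By Lemma 3.5, every recorded pair $(S,v)$ is feasible and has $v\le u(S)$. An optimal set with fewer than $B$ items is recorded exactly. Otherwise Lemma 3.6 applies. For $\theta=1/2-8\epsilon$, we have $2<r<3$ and $r=2+O(\epsilon)$. For $\theta=1$, we have $1<r<2$ and $r=1+O(\epsilon)$. This gives the four ratios.

Step 1 takes time $I^{O_\epsilon(1)}$, and there are $I^{O_\epsilon(1)}$ templates. Since $L=O(\epsilon^{-1}\log k)$, Theorem 3.1 takes time $k^{O(\epsilon^{-3})}$ times a polynomial. Enumerating $[M]^L$ instead takes time $I^{O_\epsilon(1+\log k)}$.

To evaluate (3), enumerate the atoms drawn by $G$ and the independent Poisson increments at the jumps of $\Lambda$. Each increment can be capped at $n$ without changing the value of $f$. This leaves $I^{O_\epsilon(1)}$ nonnegative terms, whose probabilities can be computed from below within a factor $1-\epsilon$. Apart from these evaluations and those in step 1, the algorithm uses $f$ only through the numbers $\tau_i$. ∎

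### A.6 Proof of Corollary 3.7

Take $\epsilon=1/100$ and $\theta=1/2-8\epsilon$. For each $L$ with $n_L\le k$, apply Theorem 3.1 to the matroid polytope and the forms $N_x(t)/n_\ell$. Round each resulting point by Lemma 3.3, with $N_x(e_\ell)$ in position $\ell$. These sets form the list.

Write $u_{\max}(S)=\mathbb E\max_{i\in S}h(X_i)$, so that $u_{\max}\le u$. Let $S^*$ be optimal. If $|S^*|<B$, then $u(S^*)\le B\,u_{\max}(S^*)$.

Otherwise, let $z$ be the profile of $S^*$. Take a computed point $y$ that $\theta$-attains $z$, and let $S$ be its rounding. Let $A$ count the atoms drawn by $S^*$ with index at most $z_1$. The two parts of Lemma A.3 give

$$u(S^*)\le4\big(\mathbb Ef(A)+f(D_y)\big)\le4\,\mathbb Ef(A)+8u(S).$$

Let $\lambda(s)\le B+1$ be the expected number of atoms of $A$ on which $h>s$. By independence, at least one occurs with probability at least $1-e^{-\lambda(s)}\ge\lambda(s)/(B+2)$. Hence

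$$\mathbb Ef(A)\le\int_0^\infty\lambda(s)\,ds\le(B+2)\,u_{\max}(S^*),$$

which proves the corollary. ∎

### A.7 Proof of Theorem 4.1

Let $\alpha$ now denote the ratio in Theorem 3.4(1), including the $O(\epsilon)$ term, and let OPT denote the optimal welfare. Call $(j,S,v)$ a *column* if Algorithm 1 returns $(S,v)$ for project $j$ under some prices and budget. Then $v\le u_j(S)$, and by (3) the length of $v$ is polynomial regardless of the prices.

The configuration program gives columns nonnegative weights, with total weight at most one on each project and on each item. It maximizes the weighted sum of the values $v$. Its dual minimizes $\sum_ja_j+\sum_i\pi_i$ over $a,\pi\ge0$, subject to $a_j+\pi(S)\ge v$ for all columns.

**Solving the program.** We use approximate separation as in Carr and Vempala (2002). Given $(a,\pi)$, run Algorithm 1 for each project with budget zero, and with every budget $\pi_i(1+\epsilon)^s$ for integers $s$ with $1\le(1+\epsilon)^s\le2n$. For any set $S$, one of these budgets lies in $[\pi(S),(1+\epsilon)\pi(S)]$. If no returned column violates its constraint, then

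$$u_j(S)\le\alpha\big(a_j+(1+\epsilon)\pi(S)\big)$$

for every $j$ and every $S$ independent for $j$. Summing over an optimal allocation gives $\mathrm{OPT}\le\alpha(1+\epsilon)(\sum_ja_j+\sum_i\pi_i)$.

Run the ellipsoid method on the dual with the added constraint that its objective is at most $\omega$, stopping if no violated column is found. If $\omega<\mathrm{OPT}/(\alpha(1+\epsilon))$, it never stops in this way. It then generates polynomially many columns that certify infeasibility. By duality, these columns support a primal solution of value at least $\omega$.

Let $v_0$ be the largest value returned for any project with zero prices, so that $v_0\le\mathrm{OPT}\le m\alpha v_0$. The case $v_0=0$ is trivial. Otherwise, try all $\omega=v_0(1+\epsilon)^s$ in this range. Solve the primal on all generated columns, including the one that gives $v_0$. The resulting weights $x_{j,S}$ satisfy

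$$\sum_{j,S}x_{j,S}\,u_j(S)\ge\frac{\mathrm{OPT}}{\alpha(1+\epsilon)^2}.$$

**Rounding.** Each $u_j$ is monotone and subadditive. We recall the rounding of Feige (2009) in a convenient form. Take the $m$-regular tree, with edges properly colored by the projects. Independently label each edge of color $j$ by $S$ with probability $(1-\epsilon)x_{j,S}$, and by $\emptyset$ otherwise.

For an item $i$, consider the edges whose labels contain $i$. The expected degree in this subgraph is at most $1-\epsilon$, so the component of a vertex has expected size at most $1/\epsilon$. Orient each component away from a uniformly random vertex in it. Fix a vertex $o$, and give item $i$ to project $j$ if the edge of color $j$ at $o$ is in this subgraph and points to $o$.

Each item is assigned at most once, and each project receives a subset of its label. The label of an edge is partitioned between its two endpoints, and by symmetry the two parts have the same law. By subadditivity, project $j$ obtains expected value at least $\frac{1-\epsilon}2\sum_Sx_{j,S}u_j(S)$. Only the components containing $o$ need to be generated, which takes expected polynomial time. The ratio is $6+O(\epsilon)$.

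If each $f_j$ is XOS, so is each $u_j$. Let each project independently request a set $S$ with probability $x_{j,S}$. When independent requests for an item have probabilities summing to at most one, fair contention resolution awards it to each requester with conditional probability at least $1-1/e$, using only these probabilities and the set of requesters (Feige and Vondrák, 2010). Each project then keeps, in expectation, at least a $1-1/e$ fraction of the value of its requested set. The ratio is $2e/(e-1)+O(\epsilon)$. ∎

### A.8 Proofs of Theorems 5.1 and 5.2

We use the usual indistinguishability argument. Let $f_0$ be fixed and let $f_z$ depend on a random parameter $z$, with corresponding set functions $u_0$ and $u_z$. Suppose that all values lie in $[0,U]$, and that $\Pr_z[f_z(x)\ne f_0(x)]\le\beta$ for every $x$. Then an algorithm making at most $Q$ queries to $f_z$ returns a set $S$ with

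$$\mathbb E\,u_z(S)\le\max_{|S'|\le k}u_0(S')+(Q+1)\beta U. \tag{5}$$

To see this, fix the algorithm's random bits and run it on $f_0$. Its queries and output do not depend on $z$. Treat a realization of the output set as one more query, and take a union bound.

**Proof of Theorem 5.1.** Put $\eta=\epsilon/6$ and $\kappa=\lceil3/\eta\rceil+1$. For a large integer $m$, let

$$d=2^m,\qquad q=2\kappa^{2m},\qquad k=mq,\qquad n=mdq .$$

For a scale $\ell\in[2m]$ and $s\in\{0,\dots,d\}$, define the value $\xi(\ell,s)=k^{-\ell(d+1)-s}$. For each block $j\in[m]$ and type $t\in[d]$, there are $q$ items. Each takes the value $\xi(2j-1,t)$ with probability $\kappa^{2j-1}/q$, the value $\xi(2j,d+1-t)$ with probability $\kappa^{2j}/q$, and zero otherwise.

Let

$$a_{\ell,s}(x)=\min\Big\{1,\ \kappa^{-\ell}\sum_i\min\{1,x_i/\xi(\ell,s)\}\Big\}.$$

For $z$ uniform in $[d]^m$, define

$$f_0=\eta m\,\mathbf 1\{x\ne0\}+\sum_{j}\max_{t\in[d]}\big(a_{2j-1,t-1}+a_{2j,d+1-t}\big),$$

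$$f_z=\max\Big\{f_0,\ \sum_j\big(a_{2j-1,z_j}+a_{2j,d+1-z_j}\big)\Big\}.$$

The functions $a_{\ell,s}$ and $\mathbf 1\{x\ne0\}$ are admissible, XOS, and subadditive under vector addition. Sums and maxima preserve these properties. All values are at most $3m$.

*Queries.* Fix $x$, and put $\gamma_j(t)=a_{2j-1,t}(x)-a_{2j-1,t-1}(x)$. These numbers are nonnegative and sum over $t$ to at most one. If $f_z(x)\ne f_0(x)$, then $\sum_j\gamma_j(z_j)>\eta m$. Since $d^\gamma\le1+(d-1)\gamma$ on $[0,1]$, we have $\mathbb E\,d^{\gamma_j(z_j)}\le2$. By Markov's inequality, we may take $\beta=2^md^{-\eta m}=2^{m-\eta m^2}$.

*The hidden set.* Choose all $q$ items of type $z_j$ in each block $j$. At scale $\ell$, the relevant count is binomial with mean $\kappa^\ell$, so the corresponding term has expectation at least $1-\kappa^{-\ell/2}$. Hence the optimum for $f_z$ is at least $2m-1$.

*The value under $f_0$.* Let $S$ have $\mu_jq$ items in block $j$, with $\sum_j\mu_j\le m$. Let $Y_{\ell,s}$ count its realized values among $\xi(\ell,1),\dots,\xi(\ell,s)$. A realized value below $\xi(\ell,s)$ is at most $\xi(\ell,s)/k$, so

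$$a_{\ell,s}(X_S)\le\kappa^{-\ell}\Big(\mathbb EY_{\ell,s}+\max_{s'}|Y_{\ell,s'}-\mathbb EY_{\ell,s'}|+\Big[1+\sum_{\ell'<\ell}Y_{\ell',d}\Big]\Big).$$

We bound the contributions of the three terms. For every $t$,

$$\kappa^{-(2j-1)}\mathbb EY_{2j-1,t-1}+\kappa^{-2j}\mathbb EY_{2j,d+1-t}=\mu_j,$$

because the first count involves the types below $t$ and the second involves the others. So the first terms contribute at most $m$.

By Doob's $L^2$ inequality, the expected maximal deviation at scale $\ell$ is at most $2\sqrt{m\kappa^\ell}$. So the second terms contribute at most $2\sqrt m$.

Finally, $\mathbb EY_{\ell',d}=\kappa^{\ell'}\mu_{\lceil\ell'/2\rceil}$. So the third terms contribute at most $(1+2m)/(\kappa-1)\le\eta m$.

Thus $u_0(S)\le(1+2\eta)m+2\sqrt m$. If $Q+1\le\eta/(3\beta)$, then (5) bounds the algorithm's expected value by $(1+3\eta)m+2\sqrt m$. Since $2/(1+3\eta)>2-\epsilon$, ratio $2-\epsilon$ fails for large $m$. The theorem follows from $\log n=\Theta_\epsilon(m)$. ∎

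**Proof of Theorem 5.2.** Let $m\ge4$ be even. For each $t\in[m]$, take $2m^8$ items whose values are $m+1+t$ and $m+1-t$ with equal probability. Thus $n=2m^9$. Put $k=m^9$ and $r=m^8-m^5$.

Let $z$ be a uniformly random subset of $[m]$ of size $m/2$. Let $x^z\in\mathbb R_+^n$ be the nonincreasing vector with $r$ copies of each value $m+1\pm t$ for $t\in z$, followed by zeros. Write $x^\downarrow$ for the nonincreasing rearrangement of $x$, and define

$$f_0(x)=\mathbf 1\{x\ne0\}+\mathbf 1\{\|x\|_1>k(m+1)+m^7\},$$

$$f_z(x)=\max\big\{f_0(x),\ 2\cdot\mathbf 1\{x^\downarrow\ge x^z\}\big\}.$$

These functions are monotone and symmetric. They take values in $\{1,2\}$ away from zero, so they are subadditive.

All vectors $x^z$ have sum $rm(m+1)$, and they are integer-valued and constant on the same runs of length $r$. A vector dominating two of them therefore has sum at least

$$rm(m+1)+r>k(m+1)+m^7 .$$

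At such a vector $f_0$ already equals 2. So any $x$ distinguishes at most one $f_z$ from $f_0$, and we may take $\beta=\binom m{m/2}^{-1}$.

For $|S|\le k$, the sum $\|X_S\|_1$ has mean at most $k(m+1)$ and variance at most $m^{11}$. Chebyshev's inequality gives $u_0(S)\le1+m^{-3}$.

Now take the $k$ items with types in $z$. For each such type, both values occur at least $r$ times except with probability at most $1/(2m^2)$. Hence the optimum for $f_z$ is at least $2-1/m$. By (5), ratio $2-\epsilon$ requires $\Omega(\epsilon/\beta)=2^{\Omega(n^{1/9})}$ queries. ∎
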